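\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{tikz}
\usepackage{hyperref}
\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\newcommand{\R}{\mathbb{R}}

\title{The approximation threshold of model predictive control\\ on nonlinear pipe networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tracking target heads in a hydraulic network with bounded injections is a non-convex control problem. Hidden invexity certifies global optimality when no bound is active, but otherwise gives no estimate of the optimality gap. We determine which gap an efficient method can guarantee. On every pipe network with tanks, and over every horizon, a rule that uses no forecast and solves one convex program per time step has at most twice the globally optimal peak error. For the $\ell^p$ error with $n$ controls, the factor is $1+n^{1/p}$. Conversely, the factors $2-\varepsilon$ and $n^{1/p-\varepsilon}$ are NP-hard to achieve. This holds for the Darcy--Weisbach and Hazen--Williams laws, on planar networks, and with all flows arbitrarily close to nominal values. We also prove that a KKT point of the peak problem is globally optimal, on any topology, if its active bounds are all upper bounds or all lower bounds.
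\end{abstract}

\section{Introduction}

Operators of water and gas networks use model predictive control (MPC) to hold levels and pressures near their targets with actuators of limited capacity. Friction makes the resulting optimization problems non-convex. Local solvers nevertheless tend to perform very well on them \cite{ghaddar}, and one would like to know how much of this performance can be guaranteed.

Baayen and Postek \cite{bp} approached the question through their class of \emph{regular} MPC (rMPC) problems, in which the map from controls to outputs has an invertible Jacobian. Hydraulic networks are their main examples. For this class, an interior Karush--Kuhn--Tucker (KKT) point is globally optimal. A KKT point on the boundary is optimal among the controls whose outputs lie in a tangent cone, a property they call near-global optimality. An interior KKT point of a tracking problem has zero error, so every instance in which capacity is really short falls under the second statement. That statement does not compare the objective value with the global optimum.

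Other results leave this comparison open as well. Global optimality can be certified for some nonlinear control problems when the adjoint state is small \cite{adh}. Agner and Rantzer \cite{ar} show that saturated controllers have optimal equilibria when actuators compete for a shared resource. This is the opposite of the sign structure considered here, where an injection raises all heads. Some problems on potential-based flows are hard to solve exactly, with switches \cite{gross} or without \cite{thurauf}; see \cite{survey} for an overview. We know of no earlier matching upper and lower approximation bounds for tracking control of nonlinear pipe networks.

This paper provides such bounds. Its contributions are the following.
\begin{enumerate}[(a)]
\item For optimal control, we show that a forecast-free rule is within a factor $2$ of the best peak error attainable with perfect foresight and unlimited computation. The factor is independent of the topology, the pipe laws and the horizon. We also give a test for exact global optimality of KKT points with active bounds.
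\item For optimization, we show that no polynomial-time method has a better factor unless $\mathrm{P}=\mathrm{NP}$. For the sum of squared errors used in \cite{bp}, the best factor is $n^{1-o(1)}$, where $n$ is the number of controls. The hard instances are rMPC problems and use an ordinary pipe law.
\item For nonlinear analysis, we identify the structure that survives active bounds. The set of attainable outputs need not be convex, but it is always \emph{hyperconvex} in the maximum norm.
\end{enumerate}

Section~\ref{sec:model} defines the control problems. Section~\ref{sec:main} states and proves the results, and Section~\ref{sec:examples} works through two examples.

\section{Network MPC problems}\label{sec:model}

Consider a finite graph, possibly with parallel links. Some nodes are \emph{reservoirs} with prescribed heads, and the remaining \emph{free} nodes form the set $V$. For a horizon $N$, put $I:=\{1,\dots,N\}\times V$. The state is the vector of heads $h\in\R^I$, and the initial heads $h_{0,i}$ are given. The injection needed at node $i$ in step $t$ is
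\begin{equation}\label{eq:balance}
\Phi_{t,i}(h):=\sigma_{t,i}(h_{t,i})-\sigma_{t-1,i}(h_{t-1,i})+\sum_{\text{links } ij}\psi_{t,ij}(h_{t,i},h_{t,j})+d_{t,i}.
\end{equation}
Here $\sigma$ is the stored volume, $d$ is a demand of either sign, and $\psi_{t,ij}(a,a')=-\psi_{t,ji}(a',a)$ is the flow from $i$ to $j$.

Controls act on a set $S\subset I$ of $n$ \emph{stations}. They range over a compact box $U:=\{u\in\R^S: u^L\le u\le u^U\}$. As in \cite{bp}, each control has one output, the head at the place where it acts. Given targets $r\in\R^S$ and $p\in[1,\infty]$, the problem is
\begin{align}\label{eq:P}
\min_{h,\;u\in U}\ \|h_S-r\|_p&\quad\text{subject to}\tag{$\mathcal P_p$}\\
\Phi_k(h)&=u_k\quad(k\in S),\nonumber\\
\Phi_k(h)&=0\quad\ \,(k\in I\setminus S).\nonumber
\end{align}
We call $(\mathcal P_\infty)$ the \emph{peak problem}. A network with $N=1$ and no storage is \emph{static}.

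\begin{defn}\label{def:net}
Let each head range over an open interval, and let all laws be continuous. The network is \emph{monotone} if
\begin{enumerate}
\item each $\psi_{t,ij}$ is strictly increasing in its first argument and strictly decreasing in its second,
\item each free node $i$ is a \emph{junction}, with all $\sigma_{t,i}=0$, or a \emph{tank}, with all $\sigma_{t,i}$ strictly increasing,
\item each connected component contains a tank or a reservoir.
\end{enumerate}
It is a \emph{pipe network} if, in addition, the heads range over $\R$ and
\begin{enumerate}
\setcounter{enumi}{3}
\item each flow is a function $\psi_{t,ij}(a-a')$ of the head difference, and this function is onto $\R$,
\item $\sigma_{t,i}(a)=A_ia$ with constants $A_i\ge0$.
\end{enumerate}
\end{defn}

Conditions 1 and 2 say that a higher head produces more outflow and more storage. Condition 3 fixes the level of the heads. Condition 4 is the usual form of a head-loss law, and Condition 5 asks for tanks with vertical walls. Loops are unrestricted. The model has no inertia term, so our positive results do not cover the full Saint-Venant equations.

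In a pipe network every $u\in U$ determines a unique state $h(u)$, as shown in Section~\ref{sec:upper}. We write
\[
T(u):=h(u)_S,\qquad Y:=T[U],\qquad E_p(u):=\|T(u)-r\|_p,\qquad E_p^*:=\inf_{u\in U}E_p(u).
\]

\begin{exmp}
A drinking water network with cylindrical tanks, supplied by pumping stations, is a pipe network. The head loss is proportional to $q|q|^{\alpha-1}$ at flow $q$, with $\alpha=2$ for Darcy--Weisbach and $\alpha=1.852$ for Hazen--Williams.
\end{exmp}

\begin{exmp}
A passive gas network in steady state is a static pipe network, with squared pressures as heads and $\alpha=2$. The implicit discretization of the transient friction-dominated model is a monotone network.
\end{exmp}

\begin{exmp}
A canal network in the diffusive wave approximation is monotone if its flows are $K(\max\{a,a'\})\operatorname{sgn}(a-a')|a-a'|^{1/2}$, with a positive nondecreasing conveyance $K$ on each link.
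\end{exmp}

For the lower bound, all pipes obey one law, which is fixed in advance.

\begin{defn}\label{def:law}
A \emph{curved law} is an odd, increasing $C^1$ bijection $\varphi:\R\to\R$ that is $C^2$ near $1$, with $\varphi(1)=1$, $\varphi'(1)>0$ and $\varphi''(1)\ne0$. A \emph{$\varphi$-network} is a pipe network in which each link has a rational \emph{length} $\ell>0$, a rational \emph{size} $c>0$, and head loss $\ell\varphi(q/c)$ at flow $q$. All other data are rational too.
\end{defn}

The role of the point $1$ is a choice of units. Every power law $q|q|^{\alpha-1}$ with $\alpha>1$ is curved.

\section{Hidden hyperconvexity and its limits}\label{sec:main}
\subsection{Introduction and the main results}

We start from a rule that ignores the future: a station may miss its target only if it is already doing all it can to reach it.

\begin{defn}
A control $\hat u\in U$ with heads $\hat h$ is a \emph{saturated tracker} of $r$ if, for all $k\in S$,
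\begin{equation}\label{eq:sat}
\hat h_k>r_k\ \Longrightarrow\ \hat u_k=u^L_k,\qquad\qquad \hat h_k<r_k\ \Longrightarrow\ \hat u_k=u^U_k.
\end{equation}
\end{defn}

The first two theorems together form the main result. Their proofs are in Sections~\ref{sec:upper} and~\ref{sec:lower}.

\begin{thm}\label{thm:upper}
In a pipe network, every target $r$ has exactly one saturated tracker. Its value in step $t$ is obtained from a convex program that uses no data of later steps. Its heads satisfy
\begin{equation}\label{eq:nonexp}
\|\hat h(r)-\hat h(r')\|_\infty\le\|r-r'\|_\infty\qquad\text{for all } r,r'\in\R^S.
\end{equation}
If it misses $s$ of the $n$ targets, then
\[
E_\infty(\hat u)\le 2E^*_\infty\qquad\text{and}\qquad E_p(\hat u)\le(1+s^{1/p})\,E^*_p\quad(1\le p<\infty).
\]
\end{thm}

\begin{thm}\label{thm:lower}
Fix a curved law $\varphi$, a number $\varepsilon>0$ and $p\in[1,\infty]$. On static planar $\varphi$-networks, it is NP-hard to find $u\in U$ with
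\[
E_\infty(u)\le(2-\varepsilon)E^*_\infty\quad\text{if }p=\infty,\qquad\qquad E_p(u)\le n^{1/p-\varepsilon}E^*_p\quad\text{if }p<\infty.
\]
The instances can be required to have the following properties:
\begin{enumerate}[(i)]
\item for all $u\in U$, each flow is within relative distance $\varepsilon$ of a fixed nonzero nominal flow;
\item for $1<p<\infty$, the problem with objective $\|h_S-r\|_p^p$ is rMPC in the sense of \cite[Definition 2.1]{bp};
\item for $p=\infty$, all pipes are identical and all numerators and denominators in the data are polynomially bounded.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:threshold}
Fix a power law $\varphi$ with rational exponent $\alpha>1$. On $\varphi$-networks with any horizon, a control with $E_p(u)\le(1+n^{1/p})E^*_p+2^{-b}$ can be computed in time polynomial in the input size and $b$. Unless $\mathrm P=\mathrm{NP}$, neither the constant $2$ for $p=\infty$ nor the exponent $1/p$ for $p<\infty$ can be lowered.
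\end{cor}

For $\alpha=1$ the problem is convex and the factor is $1$. The threshold therefore jumps as soon as the law is nonlinear. By (i), it does not help that each individual pipe is almost linear over its operating range.

Theorem~\ref{thm:upper} has a geometric reading. Every $v\in U$ is the saturated tracker of its own output $T(v)$. By \eqref{eq:nonexp}, the map $R(r):=\hat h(r)_S$ is thus a nonexpansive retraction of $\R^S$ onto $Y$. In the Euclidean norm, the sets admitting such a retraction are the closed convex sets. In the maximum norm they are the hyperconvex sets of Aronszajn and Panitchpakdi \cite{ap}, and we speak of \emph{hidden hyperconvexity}. One consequence is that local minima of the peak problem are shallow.

\begin{cor}\label{cor:path}
In a pipe network, every $u\in U$ is joined to $\hat u$ by a continuous path $u_\lambda\in U$, $0\le\lambda\le1$, with $E_\infty(u_\lambda)\le(1-\lambda)E_\infty(u)+2E_\infty^*$.
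\end{cor}

Our stations exchange water with the outside, like the gate in the experiment of \cite{bp}. An \emph{in-line} pump instead moves a controlled flow from one free node to another. Following \cite{bp}, take its output to be the head on its upstream side. Then even the peak error has no useful guarantee.

\begin{cor}\label{cor:inline}
If in-line pumps are allowed in static planar $\varphi$-networks, then finding $u$ with $E_p(u)\le n^{C}E_p^*$ is NP-hard for every fixed $C>0$ and $p\in[1,\infty]$.
\end{cor}

The hard instances combine shortage at some stations with surplus at others. For the peak problem, such a conflict is necessary for a KKT point to be suboptimal. To state this, write $(\mathcal P_\infty)$ as the minimization of $\tau$ subject to $-\tau\le h_k-r_k\le\tau$ for $k\in S$. At a KKT point $(h^*,u^*,\tau^*)$ with $\tau^*>0$ there are multipliers $\mu,\xi\in\R^I$, with $\mu\neq0$ supported on $S$, such that
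\begin{equation}\label{eq:kkt}
\mu+D\Phi(h^*)^T\xi=0
\end{equation}
and, for $k\in S$,
\begin{align*}
\mu_k>0&\Rightarrow h_k^*=r_k+\tau^*, & \xi_k>0&\Rightarrow u^*_k=u^U_k,\\
\mu_k<0&\Rightarrow h_k^*=r_k-\tau^*, & \xi_k<0&\Rightarrow u^*_k=u^L_k.
\end{align*}

\begin{thm}\label{thm:exact}
Consider such a KKT point on a monotone network. Suppose that the flow laws and tank laws are differentiable at $h^*$, with nonzero partial derivatives. If $\xi_S\ge0$ or $\xi_S\le0$, then the point is a global minimum of the peak problem. In particular, this holds if no lower bound is active, or if no upper bound is active.
\end{thm}

The test involves only signs of multipliers that a solver returns anyway. It needs no smallness assumption.

\subsection{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:exact}}\label{sec:upper}

Both proofs use the classical comparison principle for monotone networks \cite{rheinboldt,mvz}, which we prove in the form needed. The variational description of pipe flows goes back to Duffin \cite{duffin}. The passage from order preservation to nonexpansiveness is an idea of Crandall and Tartar \cite{ct}.

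For $Z\subset I$, let $\partial Z$ be the set of $l\in I\setminus Z$ such that $\Phi_k$ depends on $h_l$ for some $k\in Z$.

\begin{lem}\label{lem:comp}
In a monotone network, if $\Phi(h)\le\Phi(h')$ on $Z$ and $h\le h'$ on $\partial Z$, then $h\le h'$ on $Z$.
\end{lem}

\begin{proof}
Otherwise, let $t$ be the first step for which $X:=\{i:(t,i)\in Z,\ h_{t,i}>h'_{t,i}\}$ is nonempty. Sum $\Phi_{t,i}(h)-\Phi_{t,i}(h')$ over $i\in X$. Links within $X$ cancel. A link from $i\in X$ to $j\notin X$ has $h_{t,j}\le h'_{t,j}$, so it contributes a positive amount. A tank $i\in X$ has $h_{t-1,i}\le h'_{t-1,i}$, so it also contributes a positive amount. By Condition 3 there is such a link or such a tank. The sum is therefore positive, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose that the heads of step $t-1$ are known. Let $\Psi_{t,ij}$ be a primitive of $\psi_{t,ij}$. For $x\in\R^V$, extended by the reservoir heads, put
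\[
W_t(x):=\sum_{\text{links }ij}\Psi_{t,ij}(x_i-x_j)+\sum_{i\in V}\Big(\frac{A_i}2(x_i-\hat h_{t-1,i})^2+d_{t,i}x_i\Big)+\sum_{k=(t,i)\in S}\ \max_{u^L_k\le u_k\le u^U_k}u_k(r_k-x_i).
\]
This function is convex. Each $\Psi_{t,ij}$ grows superlinearly by Condition 4. By Condition 3, the head differences and tank heads together control the norm of $x$. Hence $W_t$ has a minimizer. The condition $0\in\partial W_t(x)$ gives the balance equations of step $t$, with controls that attain the maxima in the last sum. This is \eqref{eq:sat}, so a saturated tracker exists. Taking $u^L=u^U=v$ shows that every control $v$ has a state, and Lemma~\ref{lem:comp} with $Z=I$ shows that this state is unique.

Let $(\hat u,\hat h)$ and $(\hat u',\hat h')$ be saturated trackers of $r$ and $r'$. Put $\Delta:=\|r-r'\|_\infty$ and $Z:=\{k\in I:\hat h_k>\hat h'_k+\Delta\}$. For $k\in Z\cap S$ we have $\hat h_k-r_k>\hat h'_k-r'_k$, so the left side is positive or the right side is negative. In both cases \eqref{eq:sat} gives $\hat u_k\le\hat u'_k$. Raising all free heads by $\Delta$ changes only the flows to reservoirs and the storage terms of the first step, and decreases neither. Thus
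\[
\Phi(\hat h)\le\Phi(\hat h')\le\Phi(\hat h'+\Delta\mathbf 1)\quad\text{on }Z.
\]
Since $\hat h\le\hat h'+\Delta\mathbf 1$ outside $Z$, Lemma~\ref{lem:comp} shows that $Z$ is empty. Exchanging the trackers proves \eqref{eq:nonexp}, and $r=r'$ gives uniqueness.

Finally, apply \eqref{eq:nonexp} with $r'=T(v)$ for any $v\in U$. This gives $\|T(\hat u)-T(v)\|_\infty\le E_\infty(v)\le E_p(v)$. The triangle inequality on the $s$ coordinates where $T(\hat u)\ne r$ yields $E_p(\hat u)\le(1+s^{1/p})E_p(v)$, and likewise $E_\infty(\hat u)\le2E_\infty(v)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
The negative part is Theorem~\ref{thm:lower}, whose proof leaves an absolute gap and so tolerates the additive term. For the positive part, call a positive number \emph{moderate} if the modulus of its logarithm is polynomially bounded in the input size.

Each $\Psi_{t,ij}$ is a multiple of $|\cdot|^{1+1/\alpha}$. One step from zero tank heads therefore produces heads with a moderate bound, uniformly over $U$. By Lemma~\ref{lem:comp}, changing the previous tank heads by at most $\Delta$ changes the new heads by at most $\Delta$. So all states lie in a box of moderate size.

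On any such box, $W_t$ is strongly convex with a moderate modulus, because $\alpha>1$. Its minimizer is thus Lipschitz, with a moderate constant, in the previous heads and, when $u^L=u^U=v$, in $v$. A product of $N$ such constants is moderate. Consequently $T$ has a moderate Lipschitz constant, and the ellipsoid method \cite{gls}, applied step by step, computes $\hat h$ to any polynomial number of bits in polynomial time. The map $\Phi$ is H\"older continuous on the box, with exponent $1/\alpha$ and a moderate constant. Evaluating $\Phi_S$ at the computed heads and clipping to $U$ gives the required control.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:path}]
Let $u_\lambda$ be the saturated tracker of $r_\lambda:=(1-\lambda)T(u)+\lambda r$. It is continuous in $\lambda$ by \eqref{eq:nonexp} and the continuity of $\Phi$. For every $v\in U$,
\[
E_\infty(u_\lambda)\le\|R(r_\lambda)-T(v)\|_\infty+E_\infty(v)\le\|r_\lambda-T(v)\|_\infty+E_\infty(v)\le(1-\lambda)E_\infty(u)+2E_\infty(v).\qedhere
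\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We treat $\xi_S\ge0$; the other case follows by reversing all inequalities. Put $L:=D\Phi(h^*)$. For $k\ne l$ we have $L_{kl}\le0$, with strict inequality when $\Phi_k$ depends on $h_l$. Moreover, $w\mapsto Lw$ is the map \eqref{eq:balance} of a linear monotone network with zero data. By Lemma~\ref{lem:comp}, $L_{ZZ}w\le0$ implies $w\le0$ for every $Z\subset I$. Each principal submatrix of $L$ therefore has a nonnegative inverse.

With $O:=I\setminus S$, equation \eqref{eq:kkt} gives $(L_{OO})^T\xi_O=-(L_{SO})^T\xi_S\ge0$. Hence $\xi\ge0$ on all of $I$. Let $Z:=\{k:\xi_k>0\}$. For $l\notin Z$,
\[
\mu_l=-\sum_{k\in Z}L_{kl}\xi_k\ge0,
\]
and the inequality is strict for $l\in\partial Z$. Thus $\partial Z$ consists of stations with $h^*_l=r_l+\tau^*$. If $\mu\ge0$, then $\xi=-L^{-T}\mu\le0$, which forces $\xi=0$ and $\mu=0$. So $\mu_k<0$ for some $k$. This index lies in $Z$ and satisfies $h^*_k=r_k-\tau^*$.

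Now let $h$ be feasible with peak error below $\tau^*$. Then $h\le h^*$ on $\partial Z$. Also $\Phi(h)\le\Phi(h^*)$ on $Z$, because $u^*$ is at its upper bound at every station in $Z$. Lemma~\ref{lem:comp} gives $h_k\le r_k-\tau^*$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

To reach the factor $2$, a network must evaluate the clauses of a formula with almost no loss of signal. We build a planar network of polynomial size that computes the maximum of two heads by accumulating the slight curvature of many pipes.

Three earlier ideas are related. Iterated nonlinear means can be far from additive \cite{klw}. Min--max approximation by circuits of monotone elements is studied in \cite{wsn}. Geometrically decreasing conductances make a network act in one direction, a device we take from Scellier and Mishra \cite{sm}, whose circuits contain ideal diodes and amplifiers. Here we have only one smooth law, on a short interval of flows.

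Fix a rational $\theta\in(0,\frac12)$ with $2\theta\le\varepsilon$ and an integer $B$ such that $1/B\le\varphi'\le B$ on $[1-2\theta,1+2\theta]$. Put $D:=2B^2$. Constants below may depend on $\varphi$ and $\theta$.

\paragraph{Step 1: gates.}
A \emph{circuit} is a static $\varphi$-network with an acyclic orientation of its pipes, from parents to children. Reservoirs have no parents. Each free node $j$ has one or two parent pipes, of a common size $c_j$, and receives an external supply $c_jb_j$. The \emph{ideal heads} $z$ are obtained by ignoring the flows to children:
\begin{equation}\label{eq:ideal}
\sum_{\text{parent pipes }ij}\varphi^{-1}\Big(\frac{z_j-z_i}{\ell_{ij}}\Big)=b_j.
\end{equation}
They are determined recursively and do not depend on the sizes. We call the summands \emph{relative flows}. The circuit is \emph{tame} if their moduli always lie in $[1-\theta,1+\theta]$. We use four gates.

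\emph{Input.} The parent is a reservoir at head $-\ell$, the pipe has length $\ell=B/\theta$, and $b_j=1+v_j$ with $|v_j|\le\theta$. The node is a station with control $u_j=c_jv_j$ and demand $-c_j$. Its ideal head $x_j=\ell(\varphi(1+v_j)-1)$ has the sign of $u_j$. The range of $x_j$ contains $[-1,1]$ and is contained in $[-D/2,D/2]$.

\emph{Shift.} One parent at head $a$, a pipe of length $\ell$ and $b_j=\pm1$ give the head $a\pm\ell$.

\emph{Mean.} Let $|a-a'|\le D$, let $\lambda\in(0,1)$ be rational, and put $\ell=BD/\theta$. Shift $a$ up by $\lambda\ell$ and $a'$ down by $(1-\lambda)\ell$. Join the results to a node with $b_j=0$ by pipes of lengths $\lambda\ell$ and $(1-\lambda)\ell$. Both relative flows have modulus $\varphi^{-1}(1+(a-a')/\ell)\in[1-\theta,1+\theta]$, and the head is exactly $(1-\lambda)a+\lambda a'$.

\emph{Biased mean.} Join a node with $b_j=2$ to heads $a$ and $a'$ by pipes of length $\ell$, and shift the result down by $\ell$. The relative flows are $1\pm\zeta$, where $\varphi(1+\zeta)-\varphi(1-\zeta)=(a'-a)/\ell$. The output is
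\[
\frac{a+a'}2+\ell\Big(\frac{\varphi(1+\zeta)+\varphi(1-\zeta)}2-1\Big)=\frac{a+a'}2+\Big(\frac{\varphi''(1)}{8\varphi'(1)^2}+o(1)\Big)\frac{(a-a')^2}{\ell}
\]
as $(a-a')/\ell\to0$. Taking $b_j=-2$ and shifting up reverses the sign of the correction. Let $M_\ell(a,a')$ be the version whose correction is positive. There are rational constants $\kappa,w_0>0$ such that, for $|a-a'|\le w_0\ell$, the gate is tame and
\begin{equation}\label{eq:bias}
M_\ell(a,a')\ge\frac{a+a'}2+\frac\kappa\ell(a-a')^2.
\end{equation}
By \eqref{eq:ideal}, $M_\ell$ is nondecreasing in both arguments and commutes with adding a constant to both. Also $M_\ell(a,a)=a$. It is therefore $1$-Lipschitz in the maximum norm, and its value lies between its arguments.

\paragraph{Step 2: the maximum of two heads.}

\begin{lem}\label{lem:max}
For $0<\delta<1$, there is an arrangement of $O(\delta^{-4})$ gates that is tame whenever its inputs satisfy $|a-a'|\le D$. Its output lies between $a$ and $a'$ and is within $\delta$ of $\max\{a,a'\}$. Its lengths lie between $\Omega(\delta)$ and $O(1)$, and it can be drawn without crossings in a disc with the inputs and output on the boundary. The same holds for the minimum.
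\end{lem}

\begin{proof}
Let $J$ be a positive even integer, $K:=4J^2$ and $\ell:=D/(Jw_0)$. Form a row $z^0_0,\dots,z^0_K$ that equals $a$ for $j\le(K-J)/2$, equals $a'$ for $j\ge(K+J)/2$, and is affine in between. The two constant parts are the input nodes themselves. Each of the $J-1$ intermediate entries is a mean of its left neighbour and $a'$, with $\lambda\in\{1/J,\dots,1/2\}$. Define further rows by
\[
z^{k+1}_j:=M_\ell(z^k_j,z^k_{j+1}),\qquad 0\le j\le K-k-1.
\]
The output is $z^K_0$, which lies between $a$ and $a'$.

Neighbours in row $0$ differ by at most $D/J=w_0\ell$. Since $M_\ell$ is $1$-Lipschitz, this holds in every row. Thus all gates are tame and \eqref{eq:bias} applies throughout. Put $\beta:=8\kappa/\ell$. From \eqref{eq:bias} and $\cosh y\le e^{y^2/2}$ we obtain the Hopf--Cole type inequality
\[
e^{\beta z^{k+1}_j}\ge\tfrac12\big(e^{\beta z^k_j}+e^{\beta z^k_{j+1}}\big),\qquad\text{and hence}\qquad e^{\beta z^K_0}\ge\sum_{j=0}^K2^{-K}\binom Kj e^{\beta z^0_j}.
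\]
Each binomial weight is at most $K^{-1/2}=1/(2J)$, so the intermediate entries have total weight below $\frac12$. By symmetry, each constant part has weight at least $\frac14$. Therefore
\[
z^K_0\ge\max\{a,a'\}-\frac{\log4}\beta=\max\{a,a'\}-\frac{D\log4}{8\kappa w_0J}.
\]
Take $J$ of order $1/\delta$. The number of gates is $O(K^2)=O(\delta^{-4})$.

Figure~\ref{fig:max} shows the drawing. The shifts inside the gates only subdivide a pipe, or separate the parent pipes of a node from its child pipes, so they create no crossings. Reversing the signs of all heads and supplies gives the minimum.
\end{proof}

\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=0.6]
\foreach \k in {1,...,8}{
  \pgfmathtruncatemacro{\last}{8-\k}
  \foreach \j in {0,...,\last}{
    \draw ({\j+\k/2-0.5},{0.5*\k-0.5}) -- ({\j+\k/2},{0.5*\k}) -- ({\j+\k/2+0.5},{0.5*\k-0.5});
    \fill ({\j+\k/2},{0.5*\k}) circle (2pt);}}
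\draw[line width=2.5pt] (0,0)--(2,0) node[midway,below]{$a$};
\draw[line width=2.5pt] (6,0)--(8,0) node[midway,below]{$a'$};
\draw (2,0)--(5,0);
\foreach \j in {3,4,5}{\fill (\j,0) circle (2pt); \draw (\j,0) to[bend right=50] (6,0);}
\node[above] at (4,4) {$z_0^K$};
\end{tikzpicture}
\caption{Schematic of the maximum circuit. Each thick segment is a single node. The other nodes on the base are means, and the nodes above it are biased means.}
\label{fig:max}
\end{figure}

\paragraph{Step 3: from ideal heads to true heads.}
Consider a tame circuit with $\nu$ free nodes and lengths in $[\ell_{\min},\ell_{\max}]$. Let $g(j)$ be the number of pipes on a longest directed path ending at $j$, and let $G:=\max_j g(j)$. Choose the sizes $c_j:=\rho^{g(j)}$ with $0<\rho\le1$. A \emph{gauge} is a node, other than an input, that is made into a station with bounds $|u_j|\le\rho c_j$. Its control is ignored in \eqref{eq:ideal}.

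\begin{lem}\label{lem:load}
Let $0<\delta\le\theta\ell_{\min}/(2B)$ and $\rho\le\delta/((4\nu+1)GB\ell_{\max})$. For every $u\in U$, the true heads satisfy $\|h(u)-z\|_\infty\le\delta$, and all true relative flows have modulus in $[1-2\theta,1+2\theta]$.
\end{lem}

\begin{proof}
Moving the heads by at most $\delta$ changes each argument of $\varphi^{-1}$ by at most $\theta/B$. This keeps the moduli of the relative flows in $[1-2\theta,1+2\theta]$. It therefore suffices to prove the first claim.

Put $h^+_j:=z_j+\delta g(j)/G$, which leaves the reservoirs unchanged. The head of $j$ rises by at least $\delta/G$ relative to each parent. Its net outflow to its parents thus exceeds the ideal value $c_jb_j$ by at least $c_j\delta/(GB\ell_{\max})$. The node has at most $2\nu$ pipes to children, each carrying a flow of modulus at most $2\rho c_j$. A gauge control contributes at most $\rho c_j$. Hence
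\[
\Phi_j(h^+)-\Phi_j(h(u))\ge c_j\Big(\frac{\delta}{GB\ell_{\max}}-(4\nu+1)\rho\Big)\ge0.
\]
Lemma~\ref{lem:comp} gives $h(u)\le h^+$. In the same way, $h(u)_j\ge z_j-\delta g(j)/G$.
\end{proof}

\paragraph{Step 4: the reduction.}
De Berg and Khosravi \cite{bk} proved that satisfiability is NP-complete for formulas with the following properties: each clause has at most three literals, these are all positive or all negative, and the variable--clause incidence graph is planar. Take such a formula, with $m_1\ge1$ variables and $m_2\ge1$ clauses, and put $m:=m_1+m_2$. The construction has three parameters: an accuracy $\delta$, an integer $Q\ge1$, and $\omega\in\{1,2\}$.

For each variable, take an input gate with ideal head $x_j$ and target $0$. For each positive clause, use Lemma~\ref{lem:max} at most twice to compute the maximum of its variables within $\delta/2$. For each negative clause, compute the minimum. Attach $Q$ gauges to each clause output, each through its own shift by $+1$. Their target is $1+\omega$ for a positive clause and $1-\omega$ for a negative one. The number of stations is $n=m_1+m_2Q$.

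The network is planar. Indeed, a clause vertex with a pendant output edge can be split into at most two vertices of degree three, and each can be replaced by a disc from Lemma~\ref{lem:max}. A clause with one variable needs no disc. Reservoirs and gauges are leaves.

Choose $1/\rho$ to be an integer for which Lemma~\ref{lem:load} applies with accuracy at most $\delta/2$. It can be taken polynomial in $m$, $Q$ and $1/\delta$. Each size has $O(G\log(1/\rho))$ bits, so the construction takes time polynomial in these quantities. For every $u\in U$, the signed tracking errors are within $\delta$ of
\begin{equation}\label{eq:errors}
x_j,\qquad \max_{j\in C}x_j-\omega,\qquad \min_{j\in C}x_j+\omega,
\end{equation}
at an input, a gauge of a positive clause $C$, and a gauge of a negative clause $C$, respectively.

Read a control as an assignment by making variable $j$ true if $u_j>0$. If this assignment violates a clause, all $Q$ gauges of that clause have error at least $\omega-\delta$ in modulus. If the formula is satisfiable, we can choose $x_j=\pm1$ according to a satisfying assignment. The quantities \eqref{eq:errors} then have modulus $1$ at the inputs and $\omega-1$ at the gauges.

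For $p=\infty$, take $\omega=2$, $Q=1$ and a constant $\delta<\min\{1,\varepsilon\}/3$. A satisfiable formula has $E^*_\infty\le1+\delta$. A control that violates a clause has $E_\infty\ge2-\delta$, and $(2-\delta)/(1+\delta)>2-\varepsilon$.

For $p<\infty$, take $\omega=1$, $\delta=1/n$ and $Q=m^\Lambda$, with a fixed integer $\Lambda>3/\varepsilon$. A satisfiable formula has $E^*_p\le m_1^{1/p}+\delta n^{1/p}\le m$. A control that violates a clause has $E_p\ge Q^{1/p}/2$. Since $Q\le n\le mQ$ and $m\ge2$,
\[
\frac{Q^{1/p}}{2m}\ge\frac{n^{1/p}}{m^3}>n^{1/p-\varepsilon}.
\]
In both cases, a control with the stated approximation factor encodes a satisfying assignment whenever one exists. This proves NP-hardness.

\paragraph{Step 5: the additional properties.}
Property (i) follows from Lemma~\ref{lem:load} and $2\theta\le\varepsilon$.

For (ii), take the heads and flows as states. The equations are $C^1$ and have a unique solution for each control. The controls lie in a nondegenerate box and enter distinct equations, and the states have no bounds. By (i), $\varphi'>0$ at all relative flows that occur. Eliminating the flows from the state Jacobian leaves a grounded weighted Laplacian $L$, which is positive definite. The output Jacobian $(L^{-1})_{SS}$ is therefore invertible. The objective is convex and $C^1$. These are the conditions of \cite[Definition 2.1]{bp}.

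For (iii), $\delta$ is constant, so $G$ is bounded and the lengths come from a fixed finite set. Multiply all sizes, demands and control bounds by $\rho^{-G-1}$. Multiply all lengths, heads and targets by a common denominator of the lengths. Relative flows and approximation factors are unchanged, and sizes and lengths become polynomially bounded integers. A pipe of length $\ell$ and size $c$ is then equivalent to $c$ parallel chains of $\ell$ unit pipes. This replacement preserves planarity. \qed

\begin{proof}[Proof of Corollary~\ref{cor:inline}]
Take $\omega=1$ and $Q=1$ in Step 4. Let each input draw its supply $c_j(1+v_j)$ through an in-line pump from a new junction. Feed this junction from a new reservoir at head $\ell'$, through a pipe of size $c_j$ and length $\ell':=\delta/B$. The output of the pump is now $\ell'(1-\varphi(1+v_j))$, which is within $\delta$ of its target $0$. All other heads are unchanged. A satisfiable formula thus has $E_p^*\le n\delta$, while a violated clause forces $E_p\ge1-\delta$. Take $\delta=n^{-\lceil C\rceil-3}$.
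\end{proof}

\section{Worked examples}\label{sec:examples}

We first consider the smallest version of the flood experiment in \cite{bp}. A single tank has area $1$, initial head $0$ and target $0$. The horizon is $N=2$, both controls lie in $[-1,1]$, and an inflow of volume $3$ arrives in the second step. Then
\[
h_1=u_1,\qquad h_2=u_1+u_2+3.
\]
Releasing water in advance, $u^*=(-1,-1)$, gives $h^*=(-1,1)$. This is a KKT point of the peak problem with $\mu=(-\frac12,\frac12)$ and $\xi=(0,-\frac12)$, so Theorem~\ref{thm:exact} certifies $E^*_\infty=1$. The saturated tracker waits. It has $\hat u=(0,-1)$ and $\hat h=(0,2)$, and so attains the bound of Theorem~\ref{thm:upper}.

If a withdrawal of volume $3$ may occur instead of the inflow, a controller without a forecast must choose the same $u_1$ in both cases. In one of them its error is at least $2+|u_1|$. Thus $2$ is the best factor without a forecast, even for one linear tank. Theorem~\ref{thm:lower} shows that on nonlinear networks, a perfect forecast and polynomial computing time give the same worst-case factor, unless $\mathrm P=\mathrm{NP}$.

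The second example shows, with no complexity assumption, that a near-globally optimal point in the sense of \cite{bp} can have an infinite optimality ratio. From two inputs and a reservoir at head $0$, use means and Lemma~\ref{lem:max} to build
\[
y_1=\tfrac14x_1+\tfrac12x_2,\qquad y_2=\tfrac12\max\{x_1,0\}+\tfrac12x_2,
\]
and attach $200$ gauges to each. Let $r$ be the true output for a control with $x=(1,0)$, so that $E_2^*=0$. By Lemmas~\ref{lem:max} and~\ref{lem:load}, we can make $E_2^2$ differ by less than $\frac12$, on all of $U$, from
\[
(x_1-1)^2+x_2^2+200\big[(y_1-\tfrac14)^2+(y_2-\tfrac12)^2\big].
\]
This expression equals $5$ at $x=(-1,1)$ and is at least $1$ for $x_1\le0$. For $x_1=0$ we have $y_1=y_2$, and it exceeds $7$. A minimizer of $E_2^2$ over $\{u\in U:u_1\le0\}$ therefore has $u_1<0$. It is a local minimum of an rMPC problem, with value at least $\frac12$. On the same instance, Theorem~\ref{thm:upper} shows that the saturated tracker meets every target exactly.

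\end{document}
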